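# Solving Diagonally-Dominant Linear Systems in Nearly-Linear Time by Oversampled Elimination

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the theorem of Spielman and Teng that symmetric, diagonally-dominant linear systems can be solved in nearly-linear time. For a consistent system with $n$ unknowns and $m\ge n$ non-zeros, our algorithm reaches relative error $\epsilon$ in the norm defined by the matrix, with high probability, using an expected $O(m\log^4 n+(m+n\log^4 n)\log(n/\epsilon))$ exact real operations. It modifies the random elimination of Kyng and Sachdeva by drawing slightly too many edges. This bias allows one elementary potential inequality to replace their matrix martingale inequality, variance bounds and stopping argument.

**Keywords:** Preconditioners, Gaussian Elimination, Random Sampling

## 1. INTRODUCTION

Let $A$ be an $n$-by-$n$ symmetric, diagonally-dominant (SDD) matrix with $m$ non-zero entries and no zero row, and let $b=Ax$. We show how to compute, with probability $1-o(1)$, a vector $\tilde x$ with $\|\tilde x-x\|_A\le\epsilon\|x\|_A$ in time

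$$O\left(m\log^6 n+(m+n\log^5 n)\log(1/\epsilon)\right), \tag{1}$$

counting exact real operations. This implies the main theorem of Spielman and Teng [17, Theorem 8.4], in which the time is

$$m\log^{O(1)}m+O(m\log(1/\epsilon))+n2^{O(\sqrt{\log n\log\log n})}\log(1/\epsilon). \tag{2}$$

Error is relative, as it is in the convergence bounds behind their theorem. The versions for Euclidean and residual error follow in Section 6.

The proof rests on one routine, `Factor`. Given a Laplacian $L$, it returns the Cholesky factor of a random matrix $B$ such that

$$B\succcurlyeq L/2\ \text{ with high probability,}\qquad\text{and}\qquad \mathbf E[B]\preccurlyeq 2L. \tag{3}$$

We never bound the condition number of $B$ relative to $L$. If a new $B$ is drawn for each step of steepest descent, then (3) already makes the expected squared error fall by a constant factor per step. Apart from textbook calculus, linear algebra and scalar probability, everything we use is proved below.

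### 1.1 Earlier Solvers

The proof in [17] combines graph partitioning, sparsifiers, low-stretch spanning trees and a recursive Chebyshev iteration. Koutis, Miller and Peng [12] shortened this route, and Jambulapati and Sidford [9] made it much faster than (1). Peng and Spielman [15] dispensed with the trees but kept the sparsifiers. Kelner, Orecchia, Sidford and Zhu [10] gave a very simple iteration that needs no sparsifier, but does need a low-stretch tree and a data structure for its paths.

The simplest complete proof we know is that of Kyng and Sachdeva [13], which uses none of these constructions. Tropp [20, 21] gives streamlined accounts of it, and other sampling rules appear in [2, 3, 6]. The solvers of [10] and [13] spend $m\log^{O(1)}n$ time on each bit of accuracy. To recover the term $O(m\log(1/\epsilon))$ of (2), one must combine them with a sparsification step.

### 1.2 Random Elimination

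Eliminating a vertex from a Laplacian replaces its star by a clique. Kyng and Sachdeva eliminate the vertices in random order and replace each clique by an unbiased sample. To control the accumulated error, they apply a matrix martingale inequality derived from Lieb's concavity theorem. This requires a bound on the variance. The variance depends on the very matrix being controlled, so the martingale must also be truncated.

We multiply the expected number of sampled edges by $1+1/\theta$, where $\theta=\Theta(\log n)$. The two halves of (3) then have separate, short proofs.

- Each sample drifts upward by enough to pay for its own fluctuation. So a potential that penalizes small eigenvalues never increases in expectation, whatever the order of elimination. There is no variance to add up and no process to stop.
- When $i$ vertices remain, eliminating a random one inflates the expected matrix by a factor of at most $1+2/(\theta i)$. These factors have a bounded product.

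The same two arguments cover an initial sampling of the input edges, so the bound (1) needs no separate sparsification theorem.

We obtain less than [13] in one respect: our analysis gives no single reusable preconditioner, and $\tilde x$ is not a linear function of $b$. The partitioning and sparsification results of [17] are bypassed, and are not reproved.

### 1.3 Sources of the Ideas

The random order, the joining of two edges in series, the rates at which pairs are joined, and the use of the triangle inequality for resistances all come from [13]. Drawing a fresh preconditioner at each iteration, and bounding its inverse from below through its mean, are ideas of Cohen, Kyng, Pachocki, Peng and Rao [4]. Sampling by effective resistances and estimating them with random signs are due to Spielman and Srivastava [16]. Such estimates were combined with random elimination in [5].

The trace-exponential potential is that of Ahlswede and Winter [1], which Oliveira [14] and Tropp [19] extended to martingales. Letting a drift cancel an exponential moment is the device behind Lundberg's classical bound on the probability of ruin. What we add is to build this drift into the elimination, and to show that (3) then suffices for the whole theorem.

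## 2. NOTATION

A symmetric matrix $A$ is SDD if $A_{ii}\ge\sum_{j\ne i}|A_{ij}|$ for every $i$. We write $X\preccurlyeq Y$ when $Y-X$ is positive semi-definite, and we set $\|x\|_A=\sqrt{x^TAx}$.

Arithmetic on reals, square roots, logarithms and uniform random choices have unit cost. A Poisson variable $N$ of mean $\lambda$ can then be drawn in time $O(1+N)$, by counting how many partial sums of independent standard exponential variables are at most $\lambda$.

Unless stated otherwise, graphs have vertex set $\{0,1,\dots,n\}$, positive edge weights $w_e$, and no loops. Parallel edges are allowed. Vertex $0$ is the *ground*, and we use the convention $x_0=0$ for $x\in\mathbb R^n$. Let $a_{uv}\in\mathbb R^n$ be the vector for which $a_{uv}^Tx=x_u-x_v$. For an edge $e$ with ends $u$ and $v$, taken in either order, we write $a_e=a_{uv}$. The *grounded Laplacian* of a graph $H$ is

$$\mathcal L(H)=\sum_{e\in H}w_ea_ea_e^T .$$

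Until Theorem 6.2, we fix a connected graph $G$ with $n\ge2$ and with $m$ edges, no two of them parallel. Thus $n\le m\le n^2$, and $L=\mathcal L(G)$ is positive definite. We set

$$\theta=6+4\ln n .$$

The *effective resistance* between $u$ and $v$ is $R(u,v)=a_{uv}^TL^{-1}a_{uv}$, and $R_e$ is its value on the ends of $e$. Resistances are always measured in $G$. The following facts are classical (see [11]).

**PROPOSITION 2.1 (RESISTANCES).** *Every edge $e$ of $G$ has $R_e\le1/w_e$. For all vertices $u,v,z$,*

$$R(u,z)\le R(u,v)+R(v,z).$$

PROOF. For $\phi=L^{-1}a_e$, we have $R_e=\phi^TL\phi\ge w_e(a_e^T\phi)^2=w_eR_e^2$. This proves the first claim.

Now let $\phi=L^{-1}a_{uv}$. As $a_{uz}=a_{uv}-a_{zv}$,

$$R(u,z)=R(u,v)+R(v,z)-2(\phi_z-\phi_v).$$

Among all real functions on $\{0,\dots,n\}$, the minimizers of

$$F(x)=\sum_{\{s,t\}\in G}w_{st}(x_s-x_t)^2-2(x_u-x_v)$$

are $\phi$ and its shifts by constants. Replacing each $\phi_s$ by $\max(\phi_s,\phi_v)$ does not increase $F$ and does not change the value at $v$. It therefore changes nothing, and so $\phi_z\ge\phi_v$. □

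For a non-negative vector $\ell$ indexed by the edges of $G$, let $\tau(\ell)=\sum_ew_e\ell_e$. We call $\ell$ *valid* if $\ell_e\ge R_e$ for every $e$. By Proposition 2.1, the choice $\ell_e=1/w_e$ is valid, and it has $\tau(\ell)=m$.

## 3. OVERSAMPLING

We maintain a graph $H$, all of whose edges are created by the following routine.

> `Oversample`$(u,z,\rho,\mu)$
> $u,z$ vertices, $\rho>0$, $\mu>0$.
>
> (1) Draw a Poisson variable $N$ of mean $(1+1/\theta)\mu$.
>
> (2) If $u\ne z$, add to $H$ a total of $N$ parallel edges between $u$ and $z$, each of weight $1/\rho$.

The *target* and the *output* of this call are the matrices

$$T=(\mu/\rho)\,a_{uz}a_{uz}^T\qquad\text{and}\qquad Y=(N/\rho)\,a_{uz}a_{uz}^T .$$

The call adds $Y$ to $\mathcal L(H)$, and $\mathbf E[Y]=(1+1/\theta)T$. We say that the call is *light* if $\rho\ge\theta^2R(u,z)$. For a symmetric matrix $M$, define the potential

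$$\Phi(M)=\operatorname{Tr}\exp\left(\theta\,(I-L^{-1/2}ML^{-1/2})\right).$$

**LEMMA 3.1 (OVERSAMPLE).** *For every fixed symmetric $M$ and every light call with target $T$ and output $Y$,*

$$\mathbf E\left[\Phi(M-T+Y)\right]\le\Phi(M).$$

The proof uses the rank-one case of the Golden–Thompson inequality [7, 18], which takes only a few lines to prove.

**LEMMA 3.2 (RANK-ONE UPDATE).** *For every symmetric $X$, unit vector $y$ and real $t$,*

$$\operatorname{Tr}e^{X+tyy^T}\le\operatorname{Tr}e^X+(e^t-1)\,y^Te^Xy .$$

PROOF. Let $Z=X+tyy^T$ and $f(t)=\operatorname{Tr}e^Z$. The formula $\frac{d}{dt}e^Z=\int_0^1e^{sZ}yy^Te^{(1-s)Z}\,ds$ gives

$$f'(t)=y^Te^Zy,\qquad f''(t)=\int_0^1\left(y^Te^{sZ}y\right)\left(y^Te^{(1-s)Z}y\right)ds .$$

Jensen's inequality, applied in an eigenbasis of $Z$, shows that $y^Te^{sZ}y\le(y^Te^Zy)^s$ for $0\le s\le1$. Hence $f''\le f'$, so $e^{-t}f'(t)$ is non-increasing. The derivative of $f(t)-e^tf'(0)$ is therefore non-negative for $t\le0$ and non-positive for $t\ge0$. This function is thus largest at $t=0$, which is the claim. □

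PROOF OF LEMMA 3.1. If $u=z$, then $T=Y=0$. Otherwise, let $y$ be the unit vector in the direction of $L^{-1/2}a_{uz}$, and let $s=\theta R(u,z)/\rho\le1/\theta$. Passing from $M$ to $M-T+Y$ adds $s(\mu-N)yy^T$ to the exponent in $\Phi$. By Lemma 3.2, it suffices to show that

$$\mathbf E\left[e^{s(\mu-N)}\right]=\exp\Big(\mu\big(s-(1+1/\theta)(1-e^{-s})\big)\Big)$$

is at most $1$. This holds because $1+1/\theta\ge1+s$ and $1-e^{-s}\ge s/(1+s)$. □

## 4. ELIMINATION

`Factor` first samples the edges of $G$, and then eliminates every vertex except the ground.

> $C=$ `Factor`$(G,\ell)$
> $\ell$ a non-negative vector indexed by the edges of $G$.
>
> (1) Start with no edges in $H$. For each edge $e=\{u,z\}$ of $G$ with $\ell_e>0$, call `Oversample`$(u,z,\ \theta^2\ell_e,\ \theta^2\ell_ew_e)$.
>
> (2) For $i=n$ down to $1$:
>
> - (a) Choose $v$ uniformly from the $i$ vertices of $\{1,\dots,n\}$ not yet chosen. Let its edges in $H$ have weights $w_1,\dots,w_k$ and other ends $u_1,\dots,u_k$. Set $d=\sum_jw_j$.
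> - (b) Remove these edges from $H$. Set $c_v=d^{-1/2}\sum_jw_ja_{vu_j}$, or $c_v=0$ if $k=0$.
> - (c) For each $(j,h)\in\{1,\dots,k\}^2$, call `Oversample`$(u_j,u_h,\ 1/w_j+1/w_h,\ w_j/d)$.
>
> (3) Return the matrix $C$ with columns $c_1,\dots,c_n$.

The column $c_v$ is supported on $v$ and on vertices chosen later. So $C$ is triangular in the order of elimination. In time linear in $n$ and its number of non-zeros, we can test whether $C$ is singular and, if it is not, solve a system in $C$ or $C^T$. We write

$$B=CC^T=\sum_vc_vc_v^T .$$

**THEOREM 4.1 (FACTOR).** *For every non-negative $\ell$,*

*i. $\mathbf E[B]\preccurlyeq2L$, and*

*ii. `Factor` can be implemented so that its running time and the number of non-zeros of $C$ are $O(m+S)$, where $S\ge0$ is a random variable with $\mathbf E[S]=O(\tau(\ell)\log^3n)$.*

*If $\ell$ is valid, then also*

*iii. $B\succcurlyeq L/2$ with probability at least $1-1/(20n)$.*

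We first check that the targets in step (2.c) are those of exact elimination. In the notation of step (2.a), let $\mathrm{Star}_v=\sum_jw_ja_{vu_j}a_{vu_j}^T$.

**PROPOSITION 4.2 (STAR AND CLIQUE).** *The targets of the calls in step (2.c) sum to $\mathrm{Star}_v-c_vc_v^T$. Their parameters $\mu$ sum to $k$.*

PROOF. We may assume that $k>0$. The second claim is $\sum_{j,h}w_j/d=k$. For the first, fix $x$ and put $y_j=x_v-x_{u_j}$. The quadratic form of the sum of the targets at $x$ is

$$\sum_{j,h}\frac{w_j}{d}\cdot\frac{w_jw_h}{w_j+w_h}(y_j-y_h)^2=\frac1{2d}\sum_{j,h}w_jw_h(y_j-y_h)^2=\sum_jw_jy_j^2-\frac1d\Big(\sum_jw_jy_j\Big)^2,$$

where the first equality averages the terms $(j,h)$ and $(h,j)$. The last expression is $x^T\mathrm{Star}_vx-(c_v^Tx)^2$. □

PROOF OF THEOREM 4.1. Consider the start of iteration $i$ of step (2), with $i=0$ denoting the end of the algorithm. Let $m_i$ be the number of edges of $H$ at that moment, and let

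$$B_i=\mathcal L(H)+\sum_{v\text{ already chosen}}c_vc_v^T .$$

Then $B_0=B$. By Proposition 4.2,

$$B_{i-1}=B_i+\sum(Y-T), \tag{4}$$

where the sum is over the calls made in iteration $i$.

*Part i.* Condition on everything before iteration $i$. Given also $v$, the sum in (4) has mean

$$(\mathrm{Star}_v-c_vc_v^T)/\theta\preccurlyeq\mathrm{Star}_v/\theta .$$

An edge lies in at most two stars, so the average of $\mathrm{Star}_v$ over the $i$ choices of $v$ is at most $(2/i)\mathcal L(H)\preccurlyeq(2/i)B_i$. Hence

$$\mathbf E[B_{i-1}]\preccurlyeq\Big(1+\frac2{\theta i}\Big)\mathbf E[B_i].$$

The target for an edge $e$ in step (1) is $w_ea_ea_e^T$, so $\mathbf E[B_n]\preccurlyeq(1+1/\theta)L$. Part i now follows from

$$\Big(1+\frac1\theta\Big)\prod_{i=1}^n\Big(1+\frac2{\theta i}\Big)\le\exp\Big(\frac{3+2\ln n}{\theta}\Big)=\sqrt e<2. \tag{5}$$

*Part ii.* The number of edges obeys the same recurrence. Iteration $i$ removes $k$ edges and adds at most $(1+1/\theta)k$ in expectation. The average of $k$ over the choices of $v$ is at most $2m_i/i$. Thus

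$$\mathbf E[m_{i-1}]\le\Big(1+\frac2{\theta i}\Big)\mathbf E[m_i],\qquad \mathbf E[m_n]=\Big(1+\frac1\theta\Big)\theta^2\tau(\ell),$$

and (5) gives $\mathbf E[m_i]\le2\theta^2\tau(\ell)$ for all $i$. Let $S$ be the sum of the variables $N$ over all calls. Then

$$\mathbf E[S]\le\mathbf E[m_n]+\sum_{i=1}^n\frac4i\,\mathbf E[m_i]=O(\tau(\ell)\log^3n).$$

We implement step (2.c) without visiting all $k^2$ pairs. For each $j$, we draw one Poisson variable of mean $(1+1/theta_{})kw_j/d$, where $theta_{}=\theta$, and assign each of its units to an independent uniform $h\in\{1,\dots,k\}$. By Poisson splitting, the counts of the pairs $(j,h)$ are independent and have the required distributions. We store $H$ in linked adjacency lists. Each edge is inserted once and removed once, so the total time is $O(m+n+S)=O(m+S)$. The matrix $C$ has at most $n+S$ non-zeros.

*Part iii.* We claim that every call is light. In step (1), this is the validity of $\ell$. In step (2.c), the edges at $v$ were created by light calls, by induction. Proposition 2.1 then gives

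$$1/w_j+1/w_h\ge\theta^2R(u_j,v)+\theta^2R(v,u_h)\ge\theta^2R(u_j,u_h).$$

The targets in step (1) sum to $L$, and the outputs sum to $B_n$. Replacing the targets by the outputs one at a time and applying Lemma 3.1, we get $\mathbf E[\Phi(B_n)]\le\Phi(L)=n$.

Given the past and the choice of $v$, iteration $i$ consists of a fixed list of independent calls. So (4) and Lemma 3.1 give $\mathbf E[\Phi(B_{i-1})]\le\mathbf E[\Phi(B_i)]$ in the same way. It follows that $\mathbf E[\Phi(B)]\le n$.

If $B\not\succcurlyeq L/2$, then $L^{-1/2}BL^{-1/2}$ has an eigenvalue below $1/2$, and so $\Phi(B)>e^{\theta/2}=e^3n^2>20n^2$. By Markov's inequality, this has probability at most $1/(20n)$. □

Parts i and iii will be used only through the following consequence.

**COROLLARY 4.3 (ONE VECTOR AT A TIME).** *If $\ell$ is valid, then for each fixed vector $y$, with probability at least $1/2$,*

$$B\succcurlyeq L/2\qquad\text{and}\qquad y^TB^{-1}y\ge\tfrac15\,y^TL^{-1}y. \tag{6}$$

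PROOF. Let $x=L^{-1}y$. By part i and Markov's inequality, $x^TBx\le5x^TLx$ except with probability $2/5$. By part iii, $B\succcurlyeq L/2$ except with probability $1/20$. When both hold, the Cauchy–Schwarz inequality gives

$$(y^TL^{-1}y)^2=(x^Ty)^2\le(x^TBx)(y^TB^{-1}y)\le5\,(y^TL^{-1}y)(y^TB^{-1}y).\qquad\square$$

## 5. ESTIMATING RESISTANCES

Using $\ell_e=1/w_e$ in the next section would already give a solver with expected time $O(m\log^3n\log(n/\epsilon))$. To obtain (1), we need a valid $\ell$ for which $\tau(\ell)$ is nearly linear in $n$. `Factor` can supply one itself.

> $\ell=$ `Estimate`$(G)$
>
> (1) Set $\ell=0$ and $q=\lceil72\ln n\rceil$.
>
> (2) Repeat $q$ times:
>
> - (a) Set $C=$ `Factor`$(G,(1/w_e)_e)$. If $C$ is singular, skip (b) and (c).
> - (b) Choose $g$ uniformly from $\{-1,1\}^n$, and solve $C^Tx=g$.
> - (c) If $x^TLx\le2n$, add $10(a_e^Tx)^2$ to $\ell_e$ for every edge $e$.

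**LEMMA 5.1 (ESTIMATE).** *`Estimate` takes expected time $O(m\log^4n)$. Its output always has $\tau(\ell)=O(n\log n)$, and is valid with probability at least $1-1/n$.*

PROOF. The time bound follows from Theorem 4.1.ii. A round that changes $\ell$ adds $10x^TLx\le20n$ to $\tau(\ell)$, so $\tau(\ell)\le20nq$.

Fix an edge $e$ and a round. With probability at least $1/2$, (6) holds for $y=a_e$. Condition on such a $C$. The test in (c) passes for every $g$, because

$$x^TLx\le2x^TBx=2\|g\|^2=2n.$$

The variable $Z=a_e^Tx=(C^{-1}a_e)^Tg$ is a linear combination of independent signs. So

$$\sigma^2:=\mathbf E[Z^2]=a_e^TB^{-1}a_e\ge R_e/5\qquad\text{and}\qquad\mathbf E[Z^4]\le3\sigma^4 .$$

Let $p=\Pr[Z^2\ge\sigma^2/2]$. By Cauchy–Schwarz, $\sigma^2\le\sigma^2/2+\sqrt{3p}\,\sigma^2$, and hence $p\ge1/12$.

Each round therefore adds at least $R_e$ to $\ell_e$ with probability at least $1/24$. The rounds are independent, so $\Pr[\ell_e<R_e]\le\exp(-q/24)\le n^{-3}$. A union bound over the at most $n^2$ edges completes the proof. □

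## 6. SOLVING LINEAR SYSTEMS

The solver is preconditioned steepest descent, with a new preconditioner at every step.

> $\tilde x=$ `Solve`$(G,b,\epsilon)$
> $b\in\mathbb R^n$, $\epsilon\in(0,1)$.
>
> (1) Set $\ell=$ `Estimate`$(G)$, $\tilde x=0$ and $t=\lceil20\ln(n/\epsilon^2)\rceil$.
>
> (2) Repeat $t$ times:
>
> - (a) Set $r=b-L\tilde x$ and $C=$ `Factor`$(G,\ell)$.
> - (b) If $r\ne0$ and $C$ is non-singular, solve $CC^Tp=r$ and add $\dfrac{r^Tp}{p^TLp}\,p$ to $\tilde x$.

**LEMMA 6.1 (SOLVE).** *Let $x=L^{-1}b$. With probability at least $1-2/n$, the output of `Solve` satisfies $\|\tilde x-x\|_L\le\epsilon\|x\|_L$. The running time is at most $O(m\log(n/\epsilon))+W$, where $W\ge0$ is a random variable with*

$$\mathbf E[W]=O\left(m\log^4n+n\log^4n\,\log(n/\epsilon)\right).$$

PROOF. The time bound follows from Lemma 5.1 and Theorem 4.1.ii. We charge to $W$ the time of `Estimate` and the terms $O(S)$ of the $t$ calls to `Factor`.

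Now condition on a valid $\ell$. Let $\Delta=\|\tilde x-x\|_L^2=r^TL^{-1}r$ be the squared error at the start of a round. Adding $\alpha p$ to $\tilde x$ changes $\Delta$ by $\alpha^2p^TLp-2\alpha r^Tp$. So the update in (2.b) lowers $\Delta$ by $(r^Tp)^2/p^TLp$, and no round raises it.

The vector $r$ is fixed before $C$ is drawn. Hence (6) holds for $y=r$ with probability at least $1/2$. In that case, if $r\neq0$, we have $p^TLp\le2p^TBp=2r^Tp$, and the decrease is at least

$$\frac{r^Tp}{2}=\frac{r^TB^{-1}r}{2}\ge\frac{\Delta}{10}.$$

Each round thus multiplies $\mathbf E[\Delta]$ by at most $19/20$. After $t$ rounds, $\mathbf E[\Delta]\le(\epsilon^2/n)\|x\|_L^2$. By Markov's inequality, the error bound fails with probability at most $1/n$. Adding the probability that $\ell$ is not valid gives $2/n$. □

The passage to general SDD matrices uses Gremban's reduction [8], which we include so as to cover singular systems.

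**THEOREM 6.2 (SDD SYSTEMS).** *Let $A$ be an $n$-by-$n$ SDD matrix with $n\ge2$, with $m$ non-zero entries and with no zero row. Let $b$ lie in the range of $A$, let $x$ be the solution of $Ax=b$ in that range, and let $0<\epsilon<1$. In expected time*

$$O\left(m\log^4n+(m+n\log^4n)\log(n/\epsilon)\right),$$

*one can compute a vector $\tilde x$ in the range of $A$ that satisfies $\|\tilde x-x\|_A\le\epsilon\|x\|_A$ with probability at least $1-2/n$. The same accuracy can be reached with probability $1-o(1)$ in the worst-case time (1).*

Excluding zero rows loses nothing, since they can be deleted together with their columns.

PROOF. Form a graph on the $2n$ vertices $1,\dots,n,1',\dots,n'$ with the following edges.

- For $i<j$ with $A_{ij}<0$, take $\{i,j\}$ and $\{i',j'\}$, each of weight $|A_{ij}|$.
- For $i<j$ with $A_{ij}>0$, take $\{i,j'\}$ and $\{i',j\}$, each of weight $A_{ij}$.
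- For each $i$, take $\{i,i'\}$ with weight $\frac12\big(A_{ii}-\sum_{j\ne i}|A_{ij}|\big)$, if this is positive.

Let $K$ be the ordinary $2n$-by-$2n$ Laplacian of this graph. Comparing rows shows that $K(h,-h)=(Ah,-Ah)$ for all $h\in\mathbb R^n$. In particular, $K(x,-x)=(b,-b)$ and $\|(h,-h)\|_K^2=2\|h\|_A^2$.

Choose a root in each connected component, and merge the roots into one ground vertex. The result is a connected graph $G$ with at most $m$ edges, no loops and no parallel edges. As no vertex was isolated, $G$ has between $n$ and $2n$ vertices besides the ground. Its grounded Laplacian $L$ is $K$ with the rows and columns of the roots removed.

Shifting a vector by a constant on each component changes neither its image under $K$ nor its $K$-norm. So the shift of $(x,-x)$ that vanishes at the roots solves the system in $L$ whose right-hand side is $(b,-b)$ restricted to the non-roots. Apply `Solve` to this system, extend the answer by zeros at the roots, and subtract its mean on each component. By Lemma 6.1, with probability at least $1-2/n$ the resulting vector $(y,z)$ satisfies

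$$\|(y,z)-(x,-x)\|_K\le\epsilon\,\|(x,-x)\|_K. \tag{7}$$

We output $\tilde x=(y-z)/2$. The map $(y,z)\mapsto(-z,-y)$ preserves the $K$-norm and fixes $(x,-x)$. So (7) also holds for $(-z,-y)$, and hence for the average of the two vectors, which is $(\tilde x,-\tilde x)$. This says that $\|\tilde x-x\|_A\le\epsilon\|x\|_A$.

If $Ah=0$, then $K(h,-h)=0$, so $(h,-h)$ is constant on each component. It is therefore orthogonal to $(y,z)$, which means that $h^T\tilde x=0$. Thus $\tilde x$ lies in the range of $A$.

The reduction takes time $O(m)$, so the expected time follows from Lemma 6.1. By Markov's inequality, $W$ exceeds $\ln n$ times the bound on its mean with probability at most $1/\ln n$. Outside this event, the time is

$$O\left(m\log^5n+(m+n\log^5n)\log(n/\epsilon)\right),$$

which is within (1). Halting the algorithm at this time limit proves the last claim. □

Since $\log^5n\le2^{O(\sqrt{\log n\log\log n})}$, Theorem 6.2 gives (2). It also gives the form of the result announced in the introduction of [17]. Let $\kappa_f(A)=\lambda_{\max}/\lambda_{\min}$, where $\lambda_{\max}$ and $\lambda_{\min}$ are the extreme non-zero eigenvalues of $A$.

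**COROLLARY 6.3 (OTHER MEASURES OF ERROR).** *Under the hypotheses of Theorem 6.2, and given $\kappa\ge\kappa_f(A)$, one can achieve both $\|\tilde x-x\|\le\epsilon\|x\|$ and $\|A\tilde x-b\|\le\epsilon\|b\|$, with probability $1-o(1)$, in time*

$$O\left(m\log^6n+(m+n\log^5n)\log(\kappa/\epsilon)\right).$$

PROOF. Every $h$ in the range of $A$ satisfies

$$\lambda_{\min}\|h\|^2\le\|h\|_A^2\le\lambda_{\max}\|h\|^2\qquad\text{and}\qquad\lambda_{\min}\|h\|_A^2\le\|Ah\|^2\le\lambda_{\max}\|h\|_A^2 .$$

Apply Theorem 6.2 with accuracy $\epsilon/\sqrt\kappa$, and use these inequalities for $h=\tilde x-x$ and $h=x$. □
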